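# Identifiability and Sample Complexity in Inverse Reinforcement Learning for Resolute Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) tries to recover preferences from choices. Skalse and Abate (2025) introduced three models of agents that discount non-exponentially, and argued that all three reveal too little about the reward to determine an exponentially discounted optimal policy. They left open the exact ambiguity of one of them, the *resolute* model. We characterise this ambiguity for every positive discount function, and find that a resolute hyperbolic agent is an exception to their conclusion: its policy determines the ordering of policies under every discount function. Our main result is a lower bound on the cost of extracting this information. We construct two rewards whose observed policies differ by $\widetilde O(\varepsilon^2)$ at every state and time, but which have no common $\varepsilon$-optimal policy under exponential discounting. Together with a matching algorithm, this shows that $\widetilde\Theta(K|\mathcal A|/\varepsilon^4)$ observations are necessary and sufficient in environments with $K\gtrsim\log^2(1/\varepsilon)$ reachable state-time pairs. The usual $\varepsilon^{-2}$ rate is lost as soon as the agent's discounting has any hyperbolic component.

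## 1 Introduction

When IRL is used to elicit a person's preferences, the learnt reward is usually passed to a planner that discounts exponentially. The person, however, may be better described by hyperbolic discounting. We then need to know whether their behaviour contains the information that the planner needs, and how much behaviour we must observe.

Skalse and Abate (2025) study the first question for *naïve*, *sophisticated* and *resolute* agents. A resolute agent keeps the evaluation of the future that it had at time zero. They characterise the ambiguity of the reward for the first two kinds of agent, and leave the third open, because a resolute policy depends on time while the reward does not. Their Theorems 8 and 9 state that, for all three kinds, the ambiguity is too great to permit a change of discount function.

In this paper, we determine how far this negative conclusion can be improved for resolute agents. With unlimited data, it can be reversed. A Boltzmann-resolute policy for a discount function $d$ determines the preferences under $d'$, in every episodic environment, exactly when $d'$ obeys every linear recurrence that $d$ obeys. Hyperbolic discounting obeys none, so every $d'$ qualifies.

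With finite data, there is a sharp limit. Learning an $\varepsilon$-optimal policy for an exponential discount factor $\gamma\in(0,1)$ takes $\varepsilon^{-4}$ observations, up to logarithmic factors. The lower bound holds in deterministic environments with horizon $O(\log^2(1/\varepsilon))$. It holds even if the learner knows everything except the reward, and may adaptively choose the states and times at which it observes the agent. A linear program attains the same rate. If the planner instead uses bounded planning, then exponentially many observations can be required.

### 1.1 Related Work

Under exponential discounting, the ambiguity of a Boltzmann-rational policy is described by potential shaping (Ng, Harada and Russell 1999; Skalse et al. 2023). It can be reduced by observing agents with different discount factors (Cao, Cohen and Szpruch 2021; Rolland et al. 2022), or by using the time dependence that a finite horizon creates (Kim et al. 2021; Cao, Cohen and Szpruch 2021). Tsubota (2021) and Abbring, Daljord and Iskhakov (2025) study identification for quasi-hyperbolic agents. Our exact characterisation uses the same principle as these works, namely that one reward is seen under several weightings of the future.

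Schlaginhaufen and Kamgarpour (2024) show that rank conditions for identifiability do not guarantee transfer from finite data. Their guarantees depend on principal angles between transition laws. Our rate involves no such conditioning parameter, and this changes its exponent.

Several of our tools are borrowed. Hyperbolic discounting is known to be a mixture of exponentials (Sozou 1998; Fedus et al. 2019). Square-root stability estimates are classical in inverse problems (Engl, Hanke and Neubauer 1996), and Brown and Grabovsky (2024) study a related extrapolation problem for completely monotone functions. Obtaining hard instances by duality with linear estimators follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Polynomials with bounded coefficients, degree $O(N^2)$ and a zero of order $N$ at $1$ are studied by Borwein, Erdélyi and Kós (1999).

## 2 Preliminaries

### 2.1 Reinforcement Learning

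An *environment* has a finite state set $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a terminal state $s_\top$, a transition function $\tau$ and an initial distribution $\mu_0$. It is *unbounded episodic* if every policy terminates almost surely from every state. The expected episode length is then uniformly bounded (Skalse and Abate 2025, Lemma 2). It is *bounded episodic* if termination always occurs within a fixed number of steps.

For a reward $R$, write $r_R(s,a)=\mathbb E[R(s,a,S')]$. Here and below, $S'\sim\tau(s,a)$. A *discount function* is a map $d:\mathbb N\to[0,1]$ with $d(0)=1$. For a power series $f=\sum_j f_jx^j$, write

$$\|f\|_1=\sum_j|f_j|,\qquad \langle d,f\rangle=\sum_j d(j)f_j .$$

The *profile* of a policy $\pi$ started in $s$ is

$$m_R^{\pi,s}(x)=\sum_{j\ge0}\mathbb E[r_R(s_j,a_j)]\,x^j,$$

where rewards after termination are zero. We write $m_R^\pi$ for its average over $s\sim\mu_0$. The value of $\pi$ under exponential discounting is $m_R^\pi(\gamma)$. Its value under $d$, when it starts in $s$ at time $t$, is

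$$V_R^{\pi,t}(s)=\langle d,x^tm_R^{\pi,s}\rangle .$$

### 2.2 The Boltzmann-Resolute Model

We assume that the observed agent's discount function $d$ is positive. Let $U_t(s)=\sup_\pi V_R^{\pi,t}(s)$ and $U_t(s_\top)=0$. The *resolute $Q$-function* is

$$Q^{\mathrm R}(s,t,a)=r_R(s,a)+\frac{\mathbb E[U_{t+1}(S')]}{d(t)}. \tag{1}$$

Dynamic programming gives $\max_aQ^{\mathrm R}(s,t,a)=U_t(s)/d(t)$.

**Definition 1.** For $\beta>0$, the *Boltzmann-resolute policy* takes action $a$ in state $s$ at time $t$ with probability proportional to $\exp(\beta Q^{\mathrm R}(s,t,a))$.

Skalse and Abate print (1) without the divisor $d(t)$. With the divisor, the maximisers of $Q^{\mathrm R}$ are the resolute actions, and exponential discounting gives the usual Boltzmann-rational model. Appendix B shows that our identification result for hyperbolic agents, and our lower bounds, also hold for the printed formula.

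As in their paper, the policy is defined at every state and every time. Later times describe an agent that commits at time zero and meets the task after a delay.

## 3 Partial Identifiability for Resolute Agents

We begin with an example of why delays are informative. It uses the environment `Delay` of Skalse and Abate (2025, Example 2).

**Example 1.** The agent starts in $s_0$ or $s_2$. Both actions lead from $s_0$ to $s_1$, and from $s_1$ to $s_2$. In $s_2$, action $a_1$ leads to $s_3$ and action $a_2$ leads to $s_4$. Both of these states lead to $s_\top$. Let $d(t)=1/(1+t)$.

Suppose that $R$ and $R+\Delta$ have the same Boltzmann-resolute policy. Outside $s_2$, the reward $r_\Delta$ then cannot depend on the action. Put $u=r_\Delta(s_2,a_1)-r_\Delta(s_2,a_2)$ and $v=r_\Delta(s_3)-r_\Delta(s_4)$. The choices in $s_2$ at times $0$ and $2$ give

$$u+\tfrac12v=0,\qquad u+\tfrac34v=0.$$

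Hence $u=v=0$, and the two rewards have the same optimal policies for every $\gamma$. ∎

This contradicts the resolute case of Theorem 9 of Skalse and Abate, using only histories that can occur. Their proof offsets a reward by a payment one step later, and the two cancel only at times when $d(t+1)/d(t)=d(1)$. The example does not bear on naïve or sophisticated agents.

### 3.1 Exact Characterisation

Two rewards have the same Boltzmann-resolute policy exactly when $Q_2^{\mathrm R}(s,t,a)=Q_1^{\mathrm R}(s,t,a)-\Phi(s,t)$ for some $\Phi$. The open question is which rewards and potentials can satisfy this equation.

**Definition 2.** A polynomial $p$ *annihilates* $d$ if $\langle d,x^tp\rangle=0$ for all $t\ge0$. These polynomials form an ideal. The *minimal polynomial* $p_d$ is its monic generator, or $0$ if the ideal is trivial.

Fix any stationary policy $\sigma$, and let $P$ be its transition matrix on the non-terminal states. For a reward $\Delta$, let $q_\Delta(s,a)$ be the profile of taking $a$ in $s$ and then following $\sigma$. Then

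$$F_\Delta(s,a)=\det(\mathrm{Id}-xP)\,q_\Delta(s,a)$$

is a polynomial in $x$ of degree at most $|\mathcal S|$.

**Theorem 1.** *In any unbounded episodic environment, $R$ and $R+\Delta$ have the same Boltzmann-resolute policy if and only if $F_\Delta(s,a)-F_\Delta(s,a')$ is a multiple of $p_d$ for all $s,a,a'$. In that case, the potential is $\Phi(s,t)=-V_\Delta^{\sigma,t}(s)/d(t)$.*

The proofs of our results are in Appendix A. Theorem 1 describes the ambiguity by finitely many linear equations that do not depend on $R$. It also covers environments with cycles.

### 3.2 Changing the Discount Function

**Theorem 2.** *Let $d'$ be any discount function.*

1. *Suppose that $p_d$ annihilates $d'$. In every unbounded episodic environment, rewards with the same Boltzmann-resolute policy under $d$ order all policies in the same way under $d'$, from every state and time. They have the same resolute, naïve and sophisticated policies under $d'$.*
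2. *Otherwise, some bounded episodic environment has two rewards with the same Boltzmann-resolute policy under $d$, and no common resolute policy under $d'$.*

For $d'(t)=\gamma^t$, the condition is that $p_d(\gamma)=0$. For example, quasi-hyperbolic discounting has $d(t)=b\delta^t$ for $t\ge1$, where $0<b<1$. Its minimal polynomial is $x(x-\delta)$, so it permits $\gamma=\delta$ and no other positive $\gamma$.

Hyperbolic discounting has the representation

$$\frac1{1+kt}=\int_0^1x^t\,\mathrm d\lambda(x),\qquad \mathrm d\lambda=\tfrac1k x^{1/k-1}\,\mathrm dx. \tag{2}$$

If $p$ annihilates it, then $\int p^2\,\mathrm d\lambda=\sum_tp_t\langle d,x^tp\rangle=0$, and so $p=0$. Thus $p_d=0$, and we obtain the following.

**Corollary 1.** *In every unbounded episodic environment, a hyperbolic Boltzmann-resolute policy determines the ordering of policies under every discount function.*

## 4 Sample Complexity for Resolute Agents

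We now ask how much data is needed to make use of Corollary 1. Fix a target discount factor $\gamma\in(0,1)$.

**Definition 3.** A discount function $d$ is *regular at $\gamma$* if there are $\rho,h,c_0,\alpha>0$ such that:

1. $d(t)=\int x^t\,\mathrm d\lambda(x)$ for a probability measure $\lambda$ on $[0,1]$;
2. $\lambda$ is at least $\rho$ times Lebesgue measure on $I=[\gamma-h,\gamma+h]\subset(0,1)$;
3. $d(t)\ge c_0(1+t)^{-\alpha}$ for all $t$.

By (2), hyperbolic discounting is regular at every $\gamma$, with $\alpha=1$. Generalised hyperbolic discounting $(1+kt)^{-\alpha}$ is also regular, as we see by taking $x=e^{-kY}$ with $Y$ Gamma distributed.

Throughout this section, $d$ is regular at $\gamma$, and $L=\log(1/\varepsilon)$. The letters $c$ and $C$ denote positive constants that depend only on $d$, $\gamma$ and $\beta$. We assume that $\varepsilon$ is below a threshold that depends only on the same quantities.

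The *size* of a bounded episodic environment is the number of pairs $(s,j)$ such that the non-terminal state $s$ can be occupied at step $j$ of an episode. In a layered environment, this is at most $|\mathcal S|$. A reward is *normalised* if $\sum_j|r_R(s_j,a_j)|\le1$ along every possible trajectory from every state.

A *learner* knows the environment, $d$, $\gamma$ and $\beta$. It adaptively queries pairs $(s,t)\in\mathcal S\times\mathbb N$, and each query returns a fresh action from the Boltzmann-resolute policy. It then outputs a policy $\hat\pi$, whose *regret* is $\max_\pi m_R^\pi(\gamma)-m_R^{\hat\pi}(\gamma)$.

**Definition 4.** The *sample complexity* $n^\star(K,|\mathcal A|,\varepsilon)$ is the least $n$ with the following property. In each bounded episodic environment of size at most $K$ with $|\mathcal A|$ actions, some learner makes at most $n$ queries and has expected regret at most $\varepsilon$ for every normalised reward.

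### 4.1 The Lower Bound

Our hard instances offer a choice between a stream of payments and nothing.

**Example 2.** For a polynomial $m$ of degree $H$, let `Chain`$(m)$ have states $z_0,\dots,z_H$, with $z_0$ initial. In $z_0$, action $a_1$ pays $m_0$ and leads to $z_1$, and every other action terminates with no reward. For $j\ge1$, every action in $z_j$ pays $m_j$ and leads to $z_{j+1}$, where $z_{H+1}=s_\top$.

The planner values $a_1$ at $m(\gamma)$. The agent values it, at time $t$, at

$$y_t(m)=\langle d,x^tm\rangle/d(t).$$

Outside $z_0$, the agent acts uniformly at random. ∎

**Theorem 3.** *There is a polynomial $m$ of degree at most $CL^2$, with $m_0=0$ and $\|m\|_1\le1$, such that*

$$m(\gamma)\ge8\varepsilon\qquad\text{and}\qquad\sup_{t\ge0}|y_t(m)|\le C\varepsilon^2L^{13+2\alpha}.$$

Consider the rewards given by $m$ and $-m$. Every policy has regret at least $4\varepsilon$ for one of them. Yet the agent's action probabilities differ by only $\widetilde O(\varepsilon^2)$, however long the delay. Combining many such choices gives our main result.

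**Theorem 4.** *If $K\ge CL^2$, then*

$$n^\star(K,|\mathcal A|,\varepsilon)\ \ge\ \frac{c\,K|\mathcal A|}{\varepsilon^4L^{28+4\alpha}}.$$

For comparison, suppose that the agent itself discounts by $\gamma^t$. Estimating its advantage function to within $O((1-\gamma)\varepsilon)$ and acting greedily then takes $\widetilde O(K|\mathcal A|/\varepsilon^2)$ queries. However, the mixture

$$d(t)=(1-\omega)\gamma^t+\frac{\omega}{1+kt}$$

is regular at $\gamma$ for every $\omega\in(0,1]$. Thus any fixed hyperbolic component raises the exponent to $4$, even though the learner knows $\omega$ and $k$.

### 4.2 A Matching Upper Bound

The exponent comes from the identity

$$\int m^2\,\mathrm d\lambda=\sum_tm_t\,\langle d,x^tm\rangle .$$

The right-hand side is linear in the quantities that we observe, while the left-hand side is quadratic in the exponentially discounted values $m(x)$. An error of $\eta$ in the former therefore allows an error of about $\sqrt\eta$ in the latter. Theorem 3 shows that this loss occurs. The next result shows that no greater loss occurs, even in stochastic environments with many decisions.

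**Theorem 5.** *Let $D_K=\sum_{j<K}d(j)$. For every $K$,*

$$n^\star(K,|\mathcal A|,\varepsilon)\ \le\ \frac{C\,K|\mathcal A|}{\varepsilon^4}\,D_K^2\,L^8\log\frac{K|\mathcal A|}{\varepsilon}.$$

*The learner uses delays of at most $CL^2$. It computes a reward by linear programming, and returns an optimal policy for that reward.*

For hyperbolic discounting, $D_K\le1+k^{-1}\log(1+kK)$. The two bounds therefore match.

**Corollary 2.** *Fix $k,\beta>0$ and $\gamma\in(0,1)$, and let $d(t)=1/(1+kt)$. If $K\ge CL^2$, then*

$$n^\star(K,|\mathcal A|,\varepsilon)=\widetilde\Theta\big(K|\mathcal A|/\varepsilon^4\big),$$

*where $\widetilde\Theta$ hides powers of $\log(K|\mathcal A|/\varepsilon)$.*

Corollary 1 applies to all target discount functions, but a polynomial sample bound cannot.

**Proposition 1.** *For $\ell\ge1$, measure regret under the bounded planning discount $d'(t)=\mathbf 1[t\le\ell]$. There is an environment of size $2\ell+2$ in which every learner that makes at most $c|\mathcal A|16^\ell$ queries has expected regret at least $1/(16\sqrt\ell)$ for some normalised reward.*

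## 5 Discussion and Further Work

We have characterised what a Boltzmann-resolute policy reveals, and found the cost of using it for exponentially discounted planning. In `Chain`$(m)$, a naïve or sophisticated agent reveals only the number $\langle d,m\rangle$. A resolute hyperbolic agent reveals all of $m$, but learning what the planner needs takes $\varepsilon^{-4}$ observations rather than $\varepsilon^{-2}$.

Our positive results require that the agent can be observed after different delays, and that it does not reset its clock. They also assume that $d$ is known. The lower bounds continue to hold if the learner has less access or less knowledge.

Several questions remain. Our logarithmic factors are large and have not been optimised, so Theorem 4 determines an exponent rather than a practical sample size. We do not know how slowly the horizon may grow with $1/\varepsilon$ while the exponent remains $4$. It would also be interesting to find the exponent for other pairs of observed and target discount functions.

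## References

- Abbring, J. H.; Daljord, Ø.; and Iskhakov, F. 2025. Identifying present-biased discount functions in dynamic discrete choice models. arXiv:2507.07286.
- Borwein, P.; and Erdélyi, T. 1995. *Polynomials and Polynomial Inequalities*. Springer.
- Borwein, P.; Erdélyi, T.; and Kós, G. 1999. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79.
- Brown, H. J.; and Grabovsky, Y. 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
- Cao, H.; Cohen, S. N.; and Szpruch, Ł. 2021. Identifiability in inverse reinforcement learning. *NeurIPS*.
- Donoho, D. L.; and Liu, R. C. 1991. Geometrizing rates of convergence, III. *Ann. Statist.* 19.
- Engl, H. W.; Hanke, M.; and Neubauer, A. 1996. *Regularization of Inverse Problems*. Kluwer.
- Fedus, W.; Gelada, C.; Bengio, Y.; Bellemare, M. G.; and Larochelle, H. 2019. Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865.
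- Kim, K.; Garg, S.; Shiragur, K.; and Ermon, S. 2021. Reward identification in inverse reinforcement learning. *ICML*.
- Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations. *ICML*.
- Polyanskiy, Y.; and Wu, Y. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Rolland, P.; Viano, L.; Schürhoff, N.; Nikolov, B.; and Cevher, V. 2022. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*.
- Schlaginhaufen, A.; and Kamgarpour, M. 2024. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*.
- Skalse, J.; and Abate, A. 2025. Partial identifiability in inverse reinforcement learning for agents with non-exponential discounting. *AAAI*. arXiv:2412.11155.
- Skalse, J.; Farrugia-Roberts, M.; Russell, S.; Abate, A.; and Gleave, A. 2023. Invariance in policy optimisation and partial identifiability in reward learning. *ICML*.
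- Sozou, P. D. 1998. On hyperbolic discounting and uncertain hazard rates. *Proc. R. Soc. B* 265.
- Tsubota, T. 2021. Identifying dynamic discrete choice models with hyperbolic discounting. arXiv:2111.10721.
- Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

## Appendix A: Proofs

### A.1 Core Lemmas

The first lemma is the telescoping argument behind potential shaping (Ng, Harada and Russell 1999).

**Lemma 1.** *Consider an unbounded episodic environment and any discount function $d$. Let $u_t(s)$ be bounded, with $u_t(s_\top)=0$, and define the residual*

$$e_t(s,a)=d(t)r_R(s,a)+\mathbb E[u_{t+1}(S')]-u_t(s).$$

*Then for all $\pi$, $s$ and $t$,*

$$V_R^{\pi,t}(s)=u_t(s)+\mathbb E\sum_je_{t+j}(s_j,a_j),$$

*where the sum is over the steps before termination.*

*Proof.* The summands are bounded and the expected episode length is finite, so we may take expectations term by term. The terms involving $u$ telescope to $-u_t(s)$, and the remaining terms sum to $V_R^{\pi,t}(s)$. ∎

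If $u=U$, then the residual is $d(t)A(s,t,a)$, where

$$A(s,t,a)=Q^{\mathrm R}(s,t,a)-\max_{a'}Q^{\mathrm R}(s,t,a')=\frac1\beta\log\frac{\Pr(a\mid s,t)}{\max_{a'}\Pr(a'\mid s,t)}. \tag{3}$$

This residual is therefore determined by the Boltzmann-resolute policy.

**Lemma 2.** *If $q$ is a polynomial of degree at most $n$, and $I$ is an interval of length $2h$, then*

$$\max_I|q'|\le\frac{n^2}h\max_I|q|,\qquad\max_Iq^2\le\frac{(n+1)^2}{2h}\int_Iq^2\,\mathrm dx.$$

*Proof.* The first bound is the Markov inequality for polynomials (see Borwein and Erdélyi 1995). For the second, expand $q$ in the orthonormal Legendre polynomials of $I$. The square of the $j$th one is at most $(2j+1)/(2h)$ on $I$. Now apply Cauchy–Schwarz. ∎

The next lemma will let us ignore long delays.

**Lemma 3.** *Let $0<b<1$ and $M=\lceil4/\log(1/b)\rceil$. For each integer $N\ge1$, there is a polynomial $w$ of degree at most $MN^2$ such that:*

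1. $\|w\|_1\le3N$;
2. $0\le w\le1$ *on* $[0,1]$, *and* $w\ge1/2$ *on* $[0,b]$;
3. $x^tw(x)\le(MN^2/t)^N$ *for all* $x\in[0,1]$ *and* $t\ge1$.

*Proof.* Let $Z$ be a sum of independent exponential random variables with rates $Mi^2$, for $i=1,\dots,N$. Expanding its Laplace transform in partial fractions gives $\Pr(Z>y)=\sum_i\xi_ie^{-Mi^2y}$ for $y\ge0$, where

$$\xi_i=\prod_{l\ne i}\frac{l^2}{l^2-i^2}=\frac{2(-1)^{i-1}(N!)^2}{(N-i)!\,(N+i)!}.$$

Put $w(x)=1-\sum_i\xi_ix^{Mi^2}$, so that $w(e^{-y})=\Pr(Z\le y)$. Since $|\xi_i|\le2$, the first property holds.

We have $\mathbb EZ\le2/M$. Hence $\Pr(Z>y)\le1/2$ whenever $y\ge\log(1/b)$, which gives the second property. The third follows from

$$e^{-ty}\Pr(Z\le y)\le\mathbb E[e^{-tZ}]=\prod_{i=1}^N\frac{Mi^2}{Mi^2+t}\le\Big(\frac{MN^2}t\Big)^N.\qquad∎$$

### A.2 Exact Characterisation of Identifiability

*Proof of Theorem 1.* Let $\mathcal I_d$ be the set of power series $f$ with $\|f\|_1<\infty$ and $\langle d,x^tf\rangle=0$ for all $t$. It is closed under multiplication by any $g$ with $\|g\|_1<\infty$, because

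$$\langle d,x^tgf\rangle=\sum_jg_j\langle d,x^{t+j}f\rangle.$$

Let $r_\Delta^\sigma$ be the vector of expected one-step rewards under $\sigma$, and view $\tau(s,a)$ as a vector on the non-terminal states. Then

$$q_\Delta(s,a)=r_\Delta(s,a)+x\,\tau(s,a)^{\mathsf T}(\mathrm{Id}-xP)^{-1}r_\Delta^\sigma.$$

By Cramer's rule, $F_\Delta(s,a)$ is a polynomial of degree at most $|\mathcal S|$. Since $P^j\to0$, all eigenvalues of $P$ have modulus below $1$. Thus both $\det(\mathrm{Id}-xP)$ and its reciprocal have finite norm. The condition in the theorem is therefore equivalent to

$$q_\Delta(s,a)-q_\Delta(s,a')\in\mathcal I_d\quad\text{for all }s,a,a'. \tag{4}$$

Suppose first that the two policies agree. Apply Lemma 1 to $R$ and to $R+\Delta$, each with its own optimal values $U$. The residuals agree by (3). Subtracting shows that $V_\Delta^{\pi,t}(s)$ does not depend on $\pi$, which implies (4).

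Conversely, suppose that (4) holds. Then $u_t(s)=\langle d,x^tq_\Delta(s,a)\rangle$ is bounded and does not depend on $a$. Separating the first step of the profile gives

$$u_t(s)=d(t)r_\Delta(s,a)+\mathbb E[u_{t+1}(S')].$$

By Lemma 1,

$$V_\Delta^{\pi,t}(s)=u_t(s)\quad\text{for every }\pi. \tag{5}$$

Adding $\Delta$ to the reward therefore adds $u_t(s)$ to $U_t(s)$, and adds $u_t(s)/d(t)$ to $Q^{\mathrm R}(s,t,a)$. The policy is unchanged, and the potential is as claimed. ∎

*Proof of Theorem 2.* Suppose that $p_d$ annihilates $d'$, and that $R$ and $R+\Delta$ have the same Boltzmann-resolute policy under $d$. By Theorem 1, condition (4) holds with $d'$ in place of $d$. The derivation of (5) did not use positivity, so (5) also holds for $d'$. At each state and time, $\Delta$ thus adds the same amount to the $d'$-value of every continuation. Resolute, naïve and sophisticated policies are all defined by comparisons between such values, which proves the first part.

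Otherwise, choose $t$ with $\langle d',x^tp_d\rangle\ne0$, and put $m=x^tp_d$. In `Chain`$(m)$ and `Chain`$(-m)$, the Boltzmann-resolute policy under $d$ is uniform everywhere. Under $d'$, action $a_1$ is strictly best at time zero for one reward, and strictly worst for the other. ∎

### A.3 The Lower Bound

From now on, let $d$ be regular at $\gamma$, and put $b=\gamma+h$. We use $M$ and $w$ from Lemma 3, with

$$N=\Big\lceil L\max\Big\{4,\frac2{\log(1/b)}\Big\}\Big\rceil,\qquad T=3MN^2.$$

Then $N=\Theta(L)$, $T=\Theta(L^2)$, $3^{-N}\le\varepsilon^4$ and $b^N\le\varepsilon^2$. Since $\varepsilon$ is small, we also have $N\ge\alpha$.

The following lemma is the central step. We show that every accurate linear rule for recovering $p(\gamma)$ from the moments of $p$ has large coefficients, and then apply duality.

**Lemma 4.** *Let $\nu$ be a measure on $[0,1]$ of mass at most $1$ that is at least $\rho'>0$ times Lebesgue measure on $I$. For every $\theta\in(0,1/2]$, there is a polynomial $p$ of degree at most $T+1$ such that*

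$$\|p\|_1\le1,\qquad p(\gamma)=\theta,\qquad\max_{0\le t<T}\Big|\int x^tp\,\mathrm d\nu\Big|\le32BT^6\theta^2,$$

*where $B=h^{-2}+2/(h^3\rho')$.*

*Proof.* Let $g$ be a polynomial of degree less than $T$. Put $q=(x-\gamma)g$ and $E=\int q^2\,\mathrm d\nu$. Outside $I$, we have $g^2\le q^2/h^2$. On $I$, the mean value theorem and Lemma 2 give

$$\max_Ig^2\le\max_I(q')^2\le\frac{T^4}{h^2}\cdot\frac{(T+1)^2}{2h}\cdot\frac E{\rho'}.$$

Combining the two regions,

$$\int g^2\,\mathrm d\nu\le BT^6E. \tag{6}$$

Let $\mathcal P$ be the set of polynomials $p$ of degree at most $T+1$ with $\|p\|_1\le1$. Define

$$\operatorname{err}(g)=\max_{p\in\mathcal P}\Big(p(\gamma)-\int pg\,\mathrm d\nu\Big).$$

Suppose that $\operatorname{err}(g)\le\theta$. By symmetry and scaling, every polynomial $f$ of degree at most $T+1$ satisfies

$$\Big|f(\gamma)-\int fg\,\mathrm d\nu\Big|\le\theta\|f\|_1.$$

We use this twice. Taking $f=1$ gives $\int g\,\mathrm d\nu\ge1/2$, and hence $\int g^2\,\mathrm d\nu\ge1/4$ by Cauchy–Schwarz. Next take $f=(x-\gamma)^2g$. It vanishes at $\gamma$ and has norm at most $4\|g\|_1$, so $E\le4\theta\|g\|_1$. Substituting both bounds in (6) gives

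$$\|g\|_1\ge\frac1{16BT^6\theta}.$$

Put $\Lambda=1/(32BT^6\theta)$. We have shown that $\operatorname{err}(g)>\theta$ whenever $\deg g<T$ and $\|g\|_1\le\Lambda$. The expression $p(\gamma)-\int pg\,\mathrm d\nu$ is affine in each argument, and both arguments range over polytopes. By the minimax theorem, some $p\in\mathcal P$ satisfies

$$\theta\le\min_{\|g\|_1\le\Lambda}\Big(p(\gamma)-\int pg\,\mathrm d\nu\Big)=p(\gamma)-\Lambda\max_{t<T}\Big|\int x^tp\,\mathrm d\nu\Big|.$$

Thus $p(\gamma)\ge\theta$, and the maximum on the right is at most $p(\gamma)/\Lambda$. Multiplying $p$ by $\theta/p(\gamma)\le1$ completes the proof. ∎

*Proof of Theorem 3.* Apply Lemma 4 with

$$\mathrm d\nu=xw(x)\,\mathrm d\lambda,\qquad\rho'=\rho(\gamma-h)/2,\qquad\theta=48N\varepsilon/\gamma.$$

Since $\varepsilon$ is small, $\theta\le1/2$. Put

$$m(x)=\frac{x\,w(x)\,p(x)}{3N}.$$

Then $m_0=0$, $\|m\|_1\le1$ and $\deg m\le MN^2+T+2\le CL^2$. Moreover, $m(\gamma)\ge\gamma\theta/(6N)=8\varepsilon$.

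For $t<T$, we have $d(t)\ge c_0T^{-\alpha}$, and so

$$|y_t(m)|=\frac{|\int x^tp\,\mathrm d\nu|}{3N\,d(t)}\le\frac{CT^{6+\alpha}\theta^2}N\le C\varepsilon^2L^{13+2\alpha}.$$

For $t\ge T$, we use Lemma 3 and the fact that $|p|\le1$ on $[0,1]$. This gives $|\langle d,x^tm\rangle|\le3^{-N}(T/t)^N$. Since $d(t)\ge c_0(2t)^{-\alpha}$ and $N\ge\alpha$,

$$|y_t(m)|\le c_0^{-1}(2T)^\alpha3^{-N}(T/t)^{N-\alpha}\le C\varepsilon^4L^{2\alpha}.\qquad∎$$

We convert this example into a sample bound by Assouad's method (see Tsybakov 2009).

**Lemma 5.** *Suppose that $\|m\|_1\le1$, and that $|y_t(m)|\le\eta$ for all $t$. For $v\in\{\pm1\}^G$, take the disjoint union of* `Chain`$(v_im)$ *for $i=1,\dots,G$, with $\mu_0$ uniform on their initial states. Measure regret under any discount function $d'$. Then every learner that makes $n\le cG|\mathcal A|/\eta^2$ queries has expected regret at least $|\langle d',m\rangle|/4$ for some $v$.*

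*Proof.* All of these rewards are normalised. Changing $v_i$ affects only the answers to queries at the initial state of copy $i$. There, at time $t$, action $a_1$ has probability $\psi(v_iy_t(m))$, where

$$\psi(y)=\frac{e^{\beta y}}{|\mathcal A|-1+e^{\beta y}}.$$

The other actions are equally likely. Since $d$ is non-increasing, $|y_t(m)|\le1$. For $|y|\le1$, we have

$$\psi(y)\ge\frac{e^{-\beta}}{|\mathcal A|},\qquad1-\psi(y)\ge\frac1{1+e^\beta},\qquad0\le\psi'(y)\le\frac{\beta e^\beta}{|\mathcal A|}.$$

The Kullback–Leibler divergence is at most the $\chi^2$ divergence. For one such query, it is therefore at most

$$\frac{(\psi(y)-\psi(-y))^2}{\psi(-y)(1-\psi(-y))}\le\kappa:=\frac{C\eta^2}{|\mathcal A|},\qquad\text{where }y=v_iy_t(m).$$

Let $\mathbb P_v$ be the law of the learner's transcript, and let $v^i$ be $v$ with its $i$th sign reversed. Let $n_i$ count the queries to copy $i$. The chain rule gives $\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^i})\le\kappa\,\mathbb E_v[n_i]$. Averaged over $v$ and $i$, this is at most $\kappa n/G$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})$ is at most $\sqrt{\kappa n/(2G)}$. This is at most $1/2$ if $n\le G/(2\kappa)$.

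We may assume that $\langle d',m\rangle\ne0$. Let $e_i(v)$ be the probability that the output policy decides wrongly whether to take $a_1$ in copy $i$. The correct decisions under $v$ and $v^i$ are opposite, so

$$e_i(v)+e_i(v^i)\ge1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i}).$$

The average of $e_i(v)$ over $v$ and $i$ is thus at least $1/4$. The expected regret under $v$ is $|\langle d',m\rangle|\,G^{-1}\sum_ie_i(v)$, and the claim follows. ∎

*Proof of Theorem 4.* Take $m$ from Theorem 3, and let $G=\lfloor K/(\deg m+1)\rfloor\ge cK/L^2$. The environment of Lemma 5 has size at most $K$. Apply that lemma with $d'(t)=\gamma^t$ and $\eta=C\varepsilon^2L^{13+2\alpha}$. Every learner with at most $cK|\mathcal A|/(\varepsilon^4L^{28+4\alpha})$ queries then has expected regret at least $2\varepsilon$ for some normalised reward. ∎

*Proof of Proposition 1.* Let $m(x)=((1-x)/2)^{2\ell+1}$, so that $\|m\|_1=1$. Each $y_t(m)$ is an average of $m$ over $[0,1]$, with respect to the probability measure $x^t\,\mathrm d\lambda/d(t)$. Hence $|y_t(m)|\le2^{-2\ell-1}$. On the other hand,

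$$|\langle d',m\rangle|=2^{-2\ell-1}\Big|\sum_{j\le\ell}(-1)^j\binom{2\ell+1}j\Big|=2^{-2\ell-1}\binom{2\ell}\ell\ge\frac1{4\sqrt\ell}.$$

Now apply Lemma 5 with $G=1$. ∎

### A.4 The Upper Bound

We keep $N$, $T$ and $w$ from Section A.3, and put $T'=T+MN^2$.

**Lemma 6.** *Let $f$ be a polynomial with $\|f\|_1\le4$, such that $|\langle d,x^tf\rangle|\le\zeta$ for all $t<T'$. Then*

$$|f(\gamma)|\le CL^{3/2}\sqrt\zeta+\varepsilon/4.$$

*Proof.* We have

$$\int f^2w\,\mathrm d\lambda=\sum_tf_t\,\langle d,x^twf\rangle.$$

If $t<T$, then $x^tw$ has degree less than $T'$ and norm at most $3N$. Hence $|\langle d,x^twf\rangle|\le3N\zeta$. If $t\ge T$, then $0\le x^tw\le\varepsilon^4$ and $|f|\le4$ on $[0,1]$. Hence $|\langle d,x^twf\rangle|\le4\varepsilon^4$. Since $w\ge0$ on $[0,1]$ and $w\ge1/2$ on $I$, it follows that

$$\int_If^2\,\mathrm dx\le\frac2\rho\,(12N\zeta+16\varepsilon^4).$$

Let $\tilde f$ consist of the terms of $f$ of degree less than $N$. On $I$, we have $|f-\tilde f|\le4b^N\le4\varepsilon^2$. Applying Lemma 2 to $\tilde f$ gives

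$$|f(\gamma)|\le4\varepsilon^2+\frac N{\sqrt{2h}}\Big(\int_If^2\,\mathrm dx\Big)^{1/2}+4N\varepsilon^2\le CN^{3/2}\sqrt\zeta+CN\varepsilon^2.$$

The last term is at most $\varepsilon/4$ when $\varepsilon$ is small. ∎

*Proof of Theorem 5.* Let $\Omega$ contain the pairs $(s,j+t)$ such that $s$ can be occupied at step $j$, and $0\le t<T'$. Then $|\Omega|\le KT'$. Put

$$\eta=\frac{c_1\varepsilon^2}{L^3D_K},$$

where the constant $c_1$ will be chosen below.

*Estimation.* Query each pair in $\Omega$ a total of $\lceil C|\mathcal A|\eta^{-2}\log(|\Omega||\mathcal A|/\varepsilon)\rceil$ times. The total number of queries is within the stated bound. Define $\hat A$ by substituting the empirical frequencies in (3).

The reward is normalised and $d$ is non-increasing, so $|Q^{\mathrm R}|\le1$. Every action thus has probability at least $e^{-2\beta}/|\mathcal A|$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\varepsilon/4$ we have $|\hat A-A|\le\eta$ on all of $\Omega\times\mathcal A$. Call this the good event.

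*The linear program.* Find a normalised reward $\hat R(s,a)$ and numbers $\hat U_t(s)$, with $\hat U_t(s_\top)=0$, such that

$$\big|d(t)\hat R(s,a)+\mathbb E[\hat U_{t+1}(S')]-\hat U_t(s)-d(t)\hat A(s,t,a)\big|\le\eta\,d(t)$$

for all $(s,t)\in\Omega$ and all $a$. Values of $\hat U$ that do not appear are set to zero.

Normalisation can be written with linear constraints. We introduce variables $z(s)\le1$, with $z(s_\top)=0$, and require that $z(s)\ge\pm\hat R(s,a)+z(s')$ for every possible transition $(s,a,s')$.

The learner returns a policy $\hat\pi$ that is optimal for $\hat R$ under $\gamma$. If some empirical frequency is zero, or the program is infeasible, it returns an arbitrary policy.

*Regret.* On the good event, $(r_R,U)$ is feasible. Put $\Delta=\hat R-R$ and $u=\hat U-U$. The residual of $\Delta$ with respect to $u$ has absolute value at most $2\eta\,d(t)$ on $\Omega$. An episode has at most $K$ steps, and it stays in $\Omega$ if it starts at a time $t<T'$. Lemma 1 therefore gives

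$$\big|\langle d,x^tm_\Delta^\pi\rangle-\mathbb E_{s\sim\mu_0}[u_t(s)]\big|\le2\eta D_K$$

for every policy $\pi$ and every $t<T'$.

Let $\pi^\star$ be optimal for $R$ under $\gamma$, and put $f=m_\Delta^{\hat\pi}-m_\Delta^{\pi^\star}$. Both rewards are normalised, so $\|f\|_1\le4$. Thus Lemma 6 applies with $\zeta=4\eta D_K$. Since $\hat\pi$ is optimal for $\hat R$, the regret is at most

$$f(\gamma)\le2C\sqrt{c_1}\,\varepsilon+\varepsilon/4.$$

We choose $c_1$ so that this is at most $\varepsilon/2$. Outside the good event, the regret is at most $2$. The expected regret is therefore at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. ∎

## Appendix B: The Scaling of the Resolute $Q$-Function

Suppose that (1) is replaced by the formula printed by Skalse and Abate, namely $r_R(s,a)+\mathbb E[U_{t+1}(S')]$.

In Example 1, the two equations become $u+v/2=0$ and $u+v/4=0$. The conclusion is unchanged.

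Next suppose that $d(t)\to0$, and that $R$ and $R+\Delta$ have the same policy under the printed formula. Let $u_t$ be the difference of their optimal values. Then $r_\Delta(s,a)+\mathbb E[u_{t+1}(S')]$ does not depend on $a$. Expected episode lengths are uniformly bounded, so $u_t\to0$. Hence $r_\Delta(s,a)$ does not depend on $a$, and so neither does $\mathbb E[u_{t+1}(S')]$, for any $t$. The two rewards therefore also have the same policy under (1), and Corollary 1 still holds.

Finally, in `Chain`$(m)$ the printed formula replaces $y_t(m)$ by the convex combination $(1-d(t))m_0+d(t)y_t(m)$. We have $m_0=0$ in Theorem 3, and $m_0=2^{-2\ell-1}$ in Proposition 1. In both cases, the bound on $|y_t(m)|$ also bounds this combination. Thus Theorems 3 and 4 and Proposition 1 still hold.
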